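\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\suc}{\operatorname{suc}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Fpw}{F^\star_{\mathrm{pw}}}
\newcommand{\Ftou}{F^\star_{\mathrm{ToU}}}

\title{Limits of the Criticality Guarantee in Time-of-Use Design: Irreversible Pooling of Price Levels, and Hardness with Two Periods and Four Clients}
\author{Claude}
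\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bulaich Mehamdi et al.\ design time-of-use tariffs by stochastic gradient ascent on price levels and continuous block boundaries, and guarantee Clarke-critical accumulation points. We study whether criticality can be combined with a guarantee on profit. For their ascent it cannot, because price levels that cross remain pooled forever. On a one-client family with a fine time grid and many periods of uniformly random lengths, the ascent from a flat tariff earns on average at most a fraction $91/180+o(1)$ of the pointwise optimum, whatever the step sizes. An admissible tariff earns a fraction $1-o(1)$. For arbitrary algorithms, we consider instances with two periods, four clients, $T$ time steps, $\Theta(T)$ blocks and numbers of $O(T)$ bits. It is PLS-hard to find a tariff that is critical to accuracy $2^{-\Theta(T)}$ and earns $80\%$ of the optimum, even when a tariff earning $99\%$ is supplied. Unconditionally, a method that starts from the supplied tariff, stays above $80\%$, and moves boundaries by at most half a time step per iteration can need $2^{\Omega(T)}$ iterations.
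\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

A time-of-use (ToU) tariff consists of a few price levels and a schedule that says when each applies. Choosing both is a bilevel problem, since clients react by shifting consumption or by leaving for a competitor. Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet~\cite{source} model these reactions and propose a \emph{direct method} that avoids enumerating schedules. It makes the block boundaries continuous, composes the profit with a projection onto the feasible parameters, and runs stochastic gradient ascent on the composition.

Their guarantee, \cite[Corollary~4.11]{source}, is that accumulation points are almost surely Clarke critical. This property alone is easy to obtain. If every unprojected level exceeds the price cap, the composed objective is locally constant, and the point is critical. A retailer needs a critical tariff that is also profitable, for instance one that earns no less than the tariff already in force.

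We ask whether the ascent of~\cite{source} delivers such a tariff, and whether any algorithm can deliver one quickly. Their experiments give a reason for the first question: the three-period tariffs displayed there use only two distinct prices \cite[Sections~5.3.3 and~5.4.3]{source}.

\subsection{Contribution}

We identify one obstruction that is specific to the algorithm and one that belongs to the problem.

\begin{itemize}
\item \emph{Irreversible pooling.} When the projection is differentiated in the usual way (Assumption~\ref{ass:sel}), levels that cross never separate (Lemma~\ref{lem:pool}). With the period lengths $(8,4,12)$ of~\cite{source} and a flat start, a condition on the first gradient forces the two lower prices to coincide throughout the run (Corollary~\ref{cor:french}).

\item \emph{Cost of pooling.} On an explicit one-client family with a flat start and a fine time grid, we bound the profit of every iterate (Theorem~\ref{thm:loss}). For decreasing period lengths, no iterate is profitable. For $N$ uniformly random lengths, at most $1+\ln N$ levels survive on average, and the expected share of the optimum is at most $91/180+o(1)$ (Corollary~\ref{cor:random}).

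\item \emph{Hardness for every algorithm.} With two periods and four clients, finding a critical tariff that earns $80\%$ of the optimum is PLS-hard, even given a tariff that earns $99\%$. So is locating its boundaries to within one time step. If the goal is to earn as much as the given tariff, hardness holds with a concave pointwise profit and an outside offer $5\%$ above cost (Theorem~\ref{thm:pls}). These instances have $\Theta(T)$ blocks and numbers of $O(T)$ bits, and the required accuracy is $2^{-\Theta(T)}$.

\item \emph{Iteration lower bound.} On some of these instances, every sequence of tariffs that starts from the given one, keeps the required profit, and moves boundaries by at most half a time step needs $2^{\Omega(T)}$ steps to become critical (Theorem~\ref{thm:steps}).
\end{itemize}

\subsection{Related Work}

The results draw on two lines of research.

\begin{enumerate}
\item \emph{Differentiation through projections.} Bolte and Pauwels~\cite{BP} provide the convergence theory used in~\cite{source}. It is known that a projection erases gradient information in normal directions; see Schneider and Kuhn~\cite{SK}, and Xu et al.~\cite{XJP} for monotone bid curves in electricity markets. We show that for ordered price levels the loss is permanent under arbitrary steps, and we quantify its cost. The argument uses the convex-hull description of sticky particles~\cite{BG} and Sparre Andersen's theorem on convex minorants~\cite{SA,APRU}.

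\item \emph{Complexity of local solutions.} The class PLS of polynomial local search problems is due to Johnson et al.~\cite{JPY}.
\begin{enumerate}
\item \emph{General objectives.} Hollender and Zampetakis~\cite{HZ} prove PLS-completeness for stationary points of smooth unconstrained functions. Kontogiannis et al.~\cite{KPP} do so for constrained second-order points. In both cases the objective is given by a program. For explicit quadratic programs, finding a KKT point is complete for the subclass CLS~\cite{FGHS}, with no bound on the rank of the interaction between variables. In our instances, up to an exponentially small term, the profit depends on the tariff through four bills only.
\item \emph{Few couplings.} Vavasis~\cite{Vav} finds local minima of separable quadratic programs with one linear constraint in polynomial time. Sugishita and Carvalho~\cite{SC} study local solutions of bilevel problems with one leader variable. Rohwedder et al.~\cite{RSV} exhibit an exponentially long improving sequence for scheduling on two machines, whereas our iteration bound holds for all sequences of short steps.
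\item \emph{Techniques.} Alternating between two copies of a circuit is Krentel's idea~\cite{Kre}. Packing equations into the digits of one number is the standard subset-sum device. Since Clarke-critical points include saddles, our reduction must also exclude every profitable saddle that does not encode a solution.
\end{enumerate}
\end{enumerate}

Table~\ref{tab:position} compares the guarantees.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Objective & Solution sought & Result\\
\midrule
\cite{source} & relaxed ToU profit & Clarke critical & convergence, no rate\\
\cite{DDLPY} & Lipschitz, by oracle & $\varepsilon$-critical & polynomial in $1/\varepsilon$\\
\cite{HZ} & smooth, by program & approximately stationary & PLS-complete\\
\cite{FGHS} & general quadratic & KKT & CLS-complete\\
\midrule
This work & two periods, four clients & $\varepsilon$-critical and profitable & PLS-hard\\
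\bottomrule
\end{tabular}
\caption{Guarantees and lower bounds for first-order solutions. In the hardness results the accuracy may be exponentially small.}
\label{tab:position}
\end{table}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:pool} analyzes pooling, and Section~\ref{sec:hard} proves the lower bounds for general algorithms. Section~\ref{sec:concl} discusses limitations.

\section{Electricity pricing model}
\label{sec:model}

\subsection{Client's and retailer's problems}

The day has $T$ time steps, which we call hours. Client $k$ has a baseline $x_k^0\in\R^T_+$. Given prices $p\in[p^{\mathrm{lb}},p^{\mathrm{ub}}]^T$, it minimizes
$\langle p,x\rangle+\|x-x_k^0\|^2/(2\alpha)$
subject to $0.9x_k^0\le x\le1.1x_k^0$ and $\langle\one,x-x_k^0\rangle=0$. Let $x_k^\star(p)$ be the minimizer and $\mathsf V_k(p)$ the minimum. With an outside tariff $p^0$, unit costs $c$ and weights $w_k$, the retailer earns
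\[
F(p)=\sum_{k=1}^K w_k\,\langle p-c,x_k^\star(p)\rangle\,
\min\{1,\beta(\mathsf V_k(p^0)-\mathsf V_k(p))_+\}.
\]
This is the model of \cite[Theorem~3.1]{source}, with common $\alpha,\beta,p^0$ and the consumption bounds of its experiments.

In our instances the consumption bounds are never active, and participation stays below $1$. (The nondegeneracy condition \cite[Assumption~3]{source} can therefore be enforced by slightly widening the bounds.) Write $p^\perp$ for $p$ minus its mean. Then $x_k^\star(p)=x_k^0-\alpha p^\perp$, and
\begin{equation}\label{eq:profit}
\begin{gathered}
F=\beta\sum_k w_kG_k\,(U_k)_+,\qquad
G_k=\langle p-c,\,x_k^0-\alpha p^\perp\rangle,\\
U_k=\langle p^0-p,x_k^0\rangle+\tfrac\alpha2\big(\|p^\perp\|^2-\|(p^0)^\perp\|^2\big).
\end{gathered}
\end{equation}

\subsection{Feasible pricing strategies}

There are $N$ periods, with levels in
$\mathcal Q=\{q:p^{\mathrm{lb}}\le q_1\le\dots\le q_N\le p^{\mathrm{ub}}\}$.
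Period $n$ occupies $L_n$ hours of the cyclic day, in at most $S_n$ blocks. Let $\Ftou$ be the best profit of such a tariff, and $\Fpw$ the maximum of $F$ over the price box.

The direct method fixes the cyclic order $\omega$ of the blocks. Its variables are the levels, a start instant $t_0\in[0,T]$, and real block lengths $l\in\mathcal L(\omega)$. Each length is at least $1$, and those of period $n$ sum to $L_n$. The price $p(q,t_0,l)_t$ is the average level over the hour $(t-1,t]$. The method maximizes
\[
\widetilde F(u)=F\big(p(\Pi_{\mathcal Q}\hat q,\ \Pi_{[0,T]}\hat t_0,\ \Pi_{\mathcal L(\omega)}\hat l)\big),
\qquad u=(\hat q,\hat t_0,\hat l),
\]
where $\Pi$ denotes Euclidean projection. By \emph{the ascent} we mean \cite[Algorithm~2]{source}, which repeatedly adds to $u$ a positive multiple of a mini-batch chain-rule derivative of $\widetilde F$.

The objective in~\cite{source} also clips $u$ to a large safeguard box, and its guarantee is described there as informative only inside that box. We omit this clipping throughout.

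\begin{definition}
A point $u$, for some order $\omega$, is \emph{$\varepsilon$-critical} if the convex hull of the Clarke subgradients of $\widetilde F$ on the open $\varepsilon$-ball around $u$ contains a vector of norm at most $\varepsilon$.
\end{definition}

This is Goldstein's relaxation, as in~\cite{DDLPY}. A Clarke-critical point is $\varepsilon$-critical for every $\varepsilon>0$.

\section{Irreversible pooling of price levels}
\label{sec:pool}

For $\hat q\in\R^N$, consider the points $(n,\hat q_1+\dots+\hat q_n)$ for $0\le n\le N$. The isotonic regression of $\hat q$ is the sequence of slopes of their greatest convex minorant. Clipping it to the price range gives $\Pi_{\mathcal Q}\hat q$ \cite[Lemma~4.7]{source}.

Let $I(\hat q)$ be the set of indices whose point lies strictly above the minorant. For $n\in I(\hat q)$, the projected levels $q_n$ and $q_{n+1}$ are equal. Joining $n$ with $n+1$ for all these indices partitions the periods into the \emph{pools} of $\hat q$.

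\begin{assumption}\label{ass:sel}
The derivative used for $\Pi_{\mathcal Q}$ at $\hat q$ is the Jacobian of a full-dimensional affine piece containing $\hat q$. It is the identity when $\hat q$ is nondecreasing and strictly inside the price range.
\end{assumption}

This describes differentiation of a pool-adjacent-violators routine that merges only strict violations. We keep the assumption throughout this section.

\begin{lemma}[Pools never split]\label{lem:pool}
Along the ascent, the set $I(\hat q)$ can only grow. This holds for every instance, order, sequence of step sizes and sequence of mini-batches.
\end{lemma}

\begin{proof}
Let $n\in I(\hat q)$. Increasing $\hat q_n$ and decreasing $\hat q_{n+1}$ by the same amount changes only the $n$-th partial sum. Near $\hat q$ this leaves the minorant unchanged, so the Jacobian of $\Pi_{\mathcal Q}$ annihilates this direction. By the chain rule, the update has equal components $n$ and $n+1$. It is therefore constant on each pool.

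Let $\{a+1,\dots,b\}$ be a pool. For $a<n<b$, point $n$ lies strictly above the chord from point $a$ to point $b$. The update adds an affine function of $n$ to the partial sums on $[a,b]$. Point $n$ thus stays strictly above the chord, and hence above the new minorant.
\end{proof}

\begin{corollary}\label{cor:french}
Let $L=(8,4,12)$, and start from equal levels strictly inside the price range. Suppose that the first mini-batch derivative with respect to the hourly prices is positive, and that its largest entry is less than twice its smallest. Then $q_1=q_2$ at every iterate, for every order and all initial boundaries.
\end{corollary}

\begin{proof}
The first update of $\hat q_n$ is proportional to the integral of this derivative over period $n$. The integral over eight hours exceeds the integral over four. After one step $\hat q_1>\hat q_2$, so $1\in I(\hat q)$, and Lemma~\ref{lem:pool} applies.
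\end{proof}

The experiments of~\cite{source} use these lengths and a flat start, and they report $q_1=q_2$. The corollary offers an explanation, although we have not checked its hypothesis on their data.

To measure the cost of pooling, take $T\ge31$ and one client with
\[
x^0=\one,\quad \alpha=\tfrac1T,\quad \beta=\tfrac1{3T},\quad w=1,\quad
c_t=1+\tfrac tT,\quad [p^{\mathrm{lb}},p^{\mathrm{ub}}]=[0,3].
\]
The outside tariff is flat and equal to the mean cost. Start from $\hat q=\one$. Let $F_{\mathrm{asc}}$ be the supremum of the profit over all orders, initial boundaries, step sizes and iterates.

\begin{theorem}\label{thm:loss}
Fix $N$, the bounds $S_n\ge1$, and a positive probability vector $\ell\in\R^N$. If $T\to\infty$ and $L_n/T\to\ell_n$, then
\[
\liminf\frac{\Ftou}{\Fpw}\ge\Big(1-\sum_n\ell_n^3\Big)^2,
\qquad
\limsup\frac{F_{\mathrm{asc}}}{\Fpw}\le\Big(1-\sum_B\ell(B)^3\Big)^2,
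\]
where $B$ ranges over the pools of $\ell$, and $\ell(B)=\sum_{n\in B}\ell_n$.
\end{theorem}

\begin{proof}
\emph{The profit.} By~\eqref{eq:profit},
$G+U=\frac\alpha2(\|c^\perp\|^2-\|(p-c)^\perp\|^2)$.
Moreover $F\le\beta(G+U)_+^2/4$, with equality when $G=U\ge0$.

Suppose $p$ is obtained by averaging $c$ over the parts of a partition of the hours. Then $G=0$ and $0\le U\le1$. Adding $U/(2T)$ to all prices keeps them admissible and makes $G=U$. The partition into single hours thus attains $\Fpw=\beta\alpha^2\|c^\perp\|^4/16$. Hence
\begin{equation}\label{eq:share}
\frac{F(p)}{\Fpw}\le\Big(1-\frac{\|(p-c)^\perp\|^2}{\|c^\perp\|^2}\Big)_+^2,
\end{equation}
with equality for the shifted averages.

On any $k$ hours, the squared deviations of $c$ from a constant sum to at least $(k^3-k)/(12T^2)$. Equality holds for consecutive hours and their mean. Averaging over consecutive blocks of lengths $L_1,\dots,L_N$ gives increasing levels and proves the first inequality.

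\emph{The ascent.} At the start $U=-G>0$, so $\nabla F=\beta U(2\cdot\one+\alpha c^\perp)$. The first update of the levels is therefore a positive multiple of $\ell+o(1)$, uniformly in the order and the boundaries. Membership of an index in $I$ is an open condition, and is unaffected by positive scaling or by adding a constant vector. For large $T$ we thus have $I(\hat q)\supseteq I(\ell)$ after one step. By Lemma~\ref{lem:pool}, every iterate has a single level on each pool $B$ of $\ell$.

At most $\sum_nS_n$ hours are cut by a boundary. So each pool contains $\ell(B)T-o(T)$ whole hours with a common price. The bound on squared deviations and~\eqref{eq:share} give the second inequality.
\end{proof}

\begin{corollary}\label{cor:random}
In the setting of Theorem~\ref{thm:loss}, the following hold.
\begin{enumerate}
\item If $\ell_1>\dots>\ell_N$, then for large $T$ every iterate is flat and has nonpositive profit.
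\item If $\ell$ is uniform on the simplex, its expected number of pools is $\sum_{k\le N}1/k$. As $N\to\infty$, the expectations of the two bounds in Theorem~\ref{thm:loss} tend to $1$ and $91/180$, respectively.
\end{enumerate}
\end{corollary}

\begin{proof}
A strictly decreasing vector has one pool. The first claim then follows from the preceding proof and~\eqref{eq:share}.

For the second claim we use Sparre Andersen's theorem~\cite{SA,APRU}. If the increments of a walk are exchangeable, and almost surely no two distinct nonempty subsets have the same mean, then the ranked horizontal lengths of the faces of its convex minorant are distributed as the ranked cycle lengths of a uniform permutation. This applies to $\ell$.

A uniform permutation has on average $1/k$ cycles of length $k$. For $k+k'\le N$, it has on average $1/(kk')$ ordered pairs of distinct cycles of lengths $k$ and $k'$. The first fact gives the number of pools. For $Z=\sum_B(|B|/N)^3$, the two facts give
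\[
\mathbb E Z\to\frac13,\qquad
\mathbb E Z^2\to\frac16+\iint_{x,y\ge0,\ x+y\le1}x^2y^2\,dx\,dy=\frac{31}{180}.
\]
Thus $\mathbb E(1-Z)^2\to91/180$. By the law of large numbers, $\max_n|\ell_1+\dots+\ell_n-n/N|\to0$ in probability. It follows that $\sum_B\ell(B)^3-Z$ and $\sum_n\ell_n^3$ tend to zero in probability. Both are bounded, which proves the claim.
\end{proof}

\section{Complexity of profitable critical tariffs}
\label{sec:hard}

Pooling results from differentiating through the projection, so another algorithm may avoid it. We now give an obstruction that applies to every algorithm.

\subsection{An auxiliary separable program}

We reduce from the following problem. A circuit computes a map $\suc$ on $\{0,1\}^n$ and a nonnegative integer potential $v$, such that $v(\suc b)<v(b)$ whenever $\suc b\ne b$. The goal is a fixed point of $\suc$. This is the PLS-complete problem \textsc{LocalOpt} \cite{JPY}, \cite[Definition~2.1]{HZ}, after each neighbor that does not decrease the potential has been replaced by the string itself.

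Number the nodes $1,\dots,m$, inputs first. We may assume that each node $j>n$ is a NAND gate with predecessors $j',j''<j$, and that the binary digits of $v$ are carried by distinct nodes. Let node $o(j)$ carry bit $j$ of $\suc b$.

Put $\varphi(t)=\min\{1,2-t\}$, so that the NAND of two bits is $\varphi$ of their sum. For $z,z'\in[0,2]^m$, define the \emph{residuals}
\[
\operatorname{res}_j=z_j-z'_{o(j)}\quad(j\le n),\qquad
\operatorname{res}_j=z_j-\varphi(z_{j'})-\varphi(z_{j''})\quad(j>n),
\]
which lie in $[-2,2]$, and set
\[
R(z;z')=\sum_{j=1}^m16^{m-j}\operatorname{res}_j,\qquad
\chi(z)=\sum_{j>n}16^{m-j}\operatorname{res}_j.
\]
At integer arguments these sums are integers, and each vanishes only if all its residuals do.

An integer $z$ with $\chi(z)=0$ is a \emph{record}. Its \emph{label} is $b=(\varphi(z_j))_{j\le n}$, and $\varphi(z_j)$ is then the value of node $j$ on input $b$. Let $\val(z)$ be the binary-weighted sum of the $\varphi(z_j)$ over the digit nodes, so that $\val(z)=v(b)$ on records. For a record $z'$ with label $b$, let $\nxt(z')$ be the unique $z$ with zero residuals. It is a record with label $\suc b$.

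Set
\[
W=64^m,\qquad H=W^4,\qquad \rho=W^{-8},\qquad \eta=W^{-22}.
\]
The values and slopes of $R$, $\chi$ and $\val$ are at most $W/30$ in absolute value. The slopes of $R(z;z')$ in $z_j$ lie between $16^{m-j}$ and $\frac{17}{15}16^{m-j}$.

The program has two \emph{banks} $i=1,2$, and we write $\bar\imath=3-i$. Bank $i$ consists of $z^i\in[0,2]^m$ and two slacks $e^i,d^i\in[-W^{12},W^{12}]$. There are also a selector $s\in[-3,3]$ and a variable $\mu\in[-W^{34},W^{34}]$. Put $s_1=s$ and $s_2=-s$. Let $\Lambda$ interpolate linearly between $(-3,0)$, $(-1,0)$, $(1,W)$ and $(3,-W)$. Define
\begin{align*}
D_i&=\textstyle\sum_j64^{m-j}\dist(z^i_j,\mathbb Z)+4^m|e^i|+W^{-7}|d^i|,\\
E_i&=W^3\val(z^i)+W^{20}D_i+D_{\bar\imath}+W^2(1-s_i)_+,\\
g_i&=R(z^i;z^{\bar\imath})+W^5\chi(z^{\bar\imath})+e^i+d^{\bar\imath}+\Lambda(s_i)\qquad(i=1,2),\\
g_3&=E_1-E_2-\mu,\qquad\quad f=\tfrac12(E_1+E_2-|\mu|).
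\end{align*}
Each is a sum of piecewise affine functions of one variable. The slopes of $g_1,g_2$ in the $z$-variables are at most $W^6$ in absolute value.

The program minimizes $f$ subject to $g_1=g_2=g_3=0$, where $f=\min\{E_1,E_2\}$. While $E_i$ is the smaller term, bank $i$ is held at a record and the other bank is driven to the next record. If that record has lower potential, the banks exchange roles. The selector allows an exchange only between consecutive records, which prevents saddles between unrelated ones.

To obtain a starting point $a^\circ$, take a record $z^1$ with label $0$, and put
\[
z^2=\nxt(z^1),\qquad e^i=d^i=0,\qquad s=2+R(z^1;z^2)/W,\qquad \mu=E_1-E_2.
\]
All three constraints hold, and $0\le f(a^\circ)\le E_1\le H/30$.

\begin{definition}
A point is \emph{low} if $f\le H$ and $|g_k|\le\eta$ for $k=1,2,3$. A variable is \emph{stationary} for a separable function if $0$ lies between its left and right slopes, in either order. The missing slope is $-\infty$ at the lower end of its range and $+\infty$ at the upper end. A point is \emph{stationary} if, for some $\theta\in\R^3$, every variable is stationary for $f+\sum_k\theta_kg_k$.
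\end{definition}

We say that bank $i$ \emph{shows} a record $\bar z$ within $\rho$ if $\|z^i-\bar z\|_\infty$, $|e^i|$ and $|d^i|$ are at most $\rho$. At a low point, $|f-\min\{E_1,E_2\}|\le\eta/2$. Hence $D_1+D_2\le H+1$, and the slacks are interior to their ranges. So is $\mu$, because $0\le E_i\le W^{33}$ everywhere.

\subsection{Stationary points of the auxiliary program}

\begin{lemma}\label{lem:low}
At a low point, the following hold.
\begin{enumerate}
\item If $E_i\le H+1$, then bank $i$ shows a record within $\rho/4$.
\item If the banks show records $\bar z^1,\bar z^2$ within $\rho$, then for some $i$ we have $1<s_i<3$ and $\bar z^{\bar\imath}=\nxt(\bar z^i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $W^7D_i\le(H+1)W^{-13}\le\rho/4$. So the slacks of bank $i$ are at most $\rho/4$, and $z^i$ is within $\rho/4$ of an integer vector $\bar z$. Since $|e^{\bar\imath}|\le H+1$, the bound on $g_{\bar\imath}$ gives $W^5|\chi(z^i)|\le2H$. Thus $|\chi(\bar z)|\le2/W+mW\rho<1$, and $\bar z$ is a record.

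(2) Replacing the banks by their records, with zero slacks, changes $g_i$ by at most $2mW^6\rho+2\rho$. Therefore
\[
|R(\bar z^i;\bar z^{\bar\imath})+\Lambda(s_i)|<\tfrac12\qquad(i=1,2).
\]
In particular, both $|\Lambda(s_i)|$ are less than $W/2$. This excludes $|s|=3$. It also excludes $|s|\le1$, where $\Lambda(s_1)+\Lambda(s_2)=W$. So $1<s_i<3$ for some $i$. Then $\Lambda(s_{\bar\imath})=0$, and the integer $R(\bar z^{\bar\imath};\bar z^i)$ vanishes.
\end{proof}

The next lemma shows that one multiplier suffices to evaluate the whole circuit.

\begin{lemma}\label{lem:eval}
Let $\bar z$ be a record, let $\sigma\in\R$, and write $R=R(z;\bar z)$. Suppose that every coordinate of $z$ is stationary for
\[
\textstyle\sum_j64^{m-j}\dist(z_j,\mathbb Z)+\sigma R+\psi(z),
\]
where $\psi$ is separable and piecewise affine, with slopes in $[-\frac18,\frac18]$. Suppose also that
\begin{equation}\label{eq:signs}
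\sigma>0\Rightarrow R\ge-\eta,\qquad
\sigma<0\Rightarrow R\le\eta,\qquad
|R|>\tfrac14\Rightarrow|\sigma|\ge4^m.
\end{equation}
Then $\|z-\nxt(\bar z)\|_1\le\eta$.
\end{lemma}

\begin{proof}
Put $z^*=\nxt(\bar z)$. If $z\ne z^*$, let $j$ be the first index at which they differ. Earlier residuals vanish, and $\operatorname{res}_j=z_j-z_j^*$. We treat $z_j>z_j^*$. The other case follows by reversing the inequalities and exchanging the endpoints $0$ and $2$.

Suppose $z_j-z_j^*\ge\frac12$. Then $R\ge16^{m-j}(\frac12-\frac2{15})>\frac14$, so $\sigma\ge4^m$ by~\eqref{eq:signs}. All slopes in $z_j$ on $[0,2]$ are then positive. This forces $z_j=0$, a contradiction.

Thus $0<z_j-z_j^*<\frac12$, and the distance term has slope $64^{m-j}$. Stationarity gives
\[
\sigma\le-\tfrac78\cdot\tfrac{15}{17}\,4^{m-j}\le-\tfrac34\,4^{m-j}.
\]
For $k>j$, every slope in $z_k$ on $[0,2]$ is at most $64^{m-k}-3\cdot64^{m-k}+\frac18<0$. Hence $z_k=2$ and $\operatorname{res}_k\ge0$.

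All residuals are now nonnegative, and $R\le\eta$ by~\eqref{eq:signs}. So each residual is at most $\eta$. Replacing $z_j$ by $z_j^*$ changes each by at most $2\eta$ and produces an integer vector. Its residuals must vanish, so it equals $z^*$.
\end{proof}

\begin{proposition}\label{prop:core}
At every low stationary point, some bank $i$ has $E_i\le H+1$ and shows, within $\rho/4$, a record whose label is a fixed point of $\suc$.
\end{proposition}

\begin{proof}
\emph{Step 1: the multipliers.} Put $\lambda_1=\frac12+\theta_3$ and $\lambda_2=\frac12-\theta_3$. Stationarity of $\mu$ gives $\lambda_1,\lambda_2\ge0$, with $\lambda_1=0$ if $\mu>0$ and $\lambda_2=0$ if $\mu<0$. Hence
\begin{equation}\label{eq:active}
\lambda_i>0\quad\Longrightarrow\quad E_i\le E_{\bar\imath}+\eta\ \text{ and }\ E_i\le H+1.
\end{equation}
The other variables are stationary for $\lambda_1E_1+\lambda_2E_2+\theta_1g_1+\theta_2g_2$. In this function $D_i$ has coefficient $\kappa_i=\lambda_iW^{20}+\lambda_{\bar\imath}$. By symmetry we may assume $\lambda_1\ge\frac12$, so that $\kappa_1\ge\kappa_2\ge1$. Stationarity of the slacks gives, for $i=1,2$,
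\begin{equation}\label{eq:slack}
\begin{aligned}
|\theta_i|&\le4^m\kappa_i,&\qquad
e^i\ne0&\ \Rightarrow\ \theta_i=-4^m\kappa_i\sgn e^i,\\
|\theta_i|&\le W^{-7}\kappa_{\bar\imath},&
d^{\bar\imath}\ne0&\ \Rightarrow\ \theta_i=-W^{-7}\kappa_{\bar\imath}\sgn d^{\bar\imath}.
\end{aligned}
\end{equation}
If $1<s_i<3$, stationarity of the selector gives $\theta_i=\lambda_{\bar\imath}W<W^{-7}\kappa_{\bar\imath}$. Therefore
\begin{equation}\label{eq:selector}
1<s_i<3\quad\Longrightarrow\quad d^{\bar\imath}=0.
\end{equation}

\emph{Step 2: bank 1 is a record.} By~\eqref{eq:active} and Lemma~\ref{lem:low}, bank 1 shows within $\rho/4$ a record $\bar z$, with label $b$. Apart from the distance terms, the slopes in $z^1$ have absolute value at most
\[
\lambda_1W^4+(|\theta_1|+|\theta_2|)W^6\le\kappa_1(W^{-16}+2/W)<\kappa_1.
\]
Stationarity thus forces $z^1=\bar z$. Also $e^1=0$, because $|\theta_1|\le W^{-7}\kappa_2<4^m\kappa_1$. It remains to prove that $\suc b=b$.

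\emph{Step 3: the case $s<1$.} If $\lambda_2=0$, then $\kappa_2=1$, and every slope in $s$ on $[-3,1]$ is at most
\begin{equation}\label{eq:drive}
-W^2+(4^m+W^{-7})W<0.
\end{equation}
So $s<1$ requires $\lambda_2>0$. Bank 2 then shows a record, with label $b'$. Lemma~\ref{lem:low} gives $1<s_2<3$ and $b=\suc b'$. By~\eqref{eq:selector}, $d^1=0$, so $D_1=0$. Since $D_2\le1$,
\[
E_1\le W^3v(b)+5W^2,\qquad E_2\ge W^3v(b')-1.
\]
By~\eqref{eq:active} and integrality, $v(b')\le v(b)$. Hence $b'=\suc b'=b$.

\emph{Step 4: the case $s\ge1$.} Here $g_2=R(z^2;\bar z)+e^2+d^1$. By~\eqref{eq:slack}, each of $e^2,d^1$ is zero or has the sign opposite to $\theta_2$. Since $|d^1|\le\rho$, conditions~\eqref{eq:signs} hold for $\sigma=\theta_2/\kappa_2$. The slopes in $z^2$ coming from $\val$ and $g_1$ are at most $\lambda_2W^4+|\theta_1|W^6\le\kappa_2/8$ in absolute value. Lemma~\ref{lem:eval} yields
\[
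\|z^2-\nxt(\bar z)\|_1\le\eta,\qquad\text{and then}\qquad
|e^2|+|d^1|=|e^2+d^1|\le W\eta.
\]

We claim that $1<s<3$. If $\lambda_2>0$, this follows from Lemma~\ref{lem:low}. If $\lambda_2=0$, the bound on $g_1$ gives $|d^2+\Lambda(s)|<W/2$. At $s=1$ we would have $d^2<0$ and $\theta_1>0$. The right slope $-\theta_1W$ would be negative, as is the left slope by~\eqref{eq:drive}. At $s=3$ we would have $d^2>0$, and the left slope $-\theta_1W$ would be positive. Neither point is stationary, which proves the claim.

Now~\eqref{eq:selector} gives $d^2=0$. Thus $W^{20}D_2\le W^{22}\eta=1$ and $D_1\le1$, so
\[
E_2\le W^3v(\suc b)+5W^2,\qquad E_1\ge W^3v(b).
\]
By~\eqref{eq:active} and integrality, $v(b)\le v(\suc b)$. Hence $\suc b=b$.
\end{proof}

We next rescale the variables. For each one, mark its endpoints, its breakpoints and its value in $a^\circ$. Also mark the points of its range at distance $\rho$ from $0,1,2$ for a coordinate $z^i_j$, and the points $\pm\rho$ for a slack. This creates at most eight pieces. Bisect pieces of length greater than $\rho$ until there are eight, and map them affinely, in order, onto the unit pieces of $[0,8]$.

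This rescaling preserves the signs of slopes, and hence stationarity. We add one idle variable in $[0,8]$, on which no function depends. There are now $2m+7$ variables.

\begin{lemma}\label{lem:tol}
There is $\gamma=2^{-O(m)}\le\eta$ with the following property. Suppose that, for some $\theta$, the interval between the left and right slopes of $f+\sum_k\theta_kg_k$ meets $[-\gamma,\gamma]$ for every rescaled variable. Then the point is stationary.
\end{lemma}

\begin{proof}
For each variable, select one slope that is at most $\gamma$ and one that is at least $-\gamma$, and discard infinite slopes. This gives a feasible system $P\theta\le\pi+\gamma\one$ in three unknowns. The slopes are dyadic numbers of $O(m)$ bits. After multiplication by a common denominator, the entries of $P$ and $\pi$ are integers. Let $M=2^{O(m)}$ bound both the denominator and these integers.

Suppose $P\theta\le\pi$ is infeasible. Farkas' lemma and Cramer's rule give an integer certificate with at most four nonzero entries, each at most $6M^3$. Applying it to the feasible system gives $0\le-1+24M^4\gamma$, which is false for $\gamma<1/(24M^4)$. So $P\theta\le\pi$ has a solution, and that solution witnesses stationarity.
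\end{proof}

\subsection{Realization by a two-period tariff}

\emph{The day.} Set $S_1=S_2=S=m+4$ and $[p^{\mathrm{lb}},p^{\mathrm{ub}}]=[200,201]$. The day consists of marker 1, zone 1, marker 2, zone 2, and so on up to zone $2S$. Each marker lasts two hours. For $j<2S$, zone $j$ lasts eight hours and represents the range of variable $j$. Zone $2S$ is a \emph{reservoir} of $36S$ hours, which absorbs changes in the total off-peak length. Thus $T=56S-8$.

A point $a$ places one boundary in each zone $j<2S$. Add one in the reservoir, and make the odd markers on-peak and the even markers off-peak. With levels $(200,201)$ this gives prices $p(a)$. Let $p^\circ=p(a^\circ)$, with the last boundary at the center of the reservoir. Its boundaries are integers, and we take its period lengths as $L_1,L_2$.

For $\phi\in\{f,g_1,g_2,g_3\}$, define $\widehat\phi\in\R^T$ as follows. On an hour of zone $j<2S$, it equals $(-1)^{j+1}$ times the slope of $\phi$ on the corresponding piece. Elsewhere it is zero. Moving boundary $j$ to the right changes the price of its hour at rate $(-1)^{j+1}$, so
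\begin{equation}\label{eq:linear}
\langle p(a)-p^\circ,\widehat\phi\rangle=\phi(a)-\phi(a^\circ).
\end{equation}
Let $\zeta\in\R^T$ equal $(-1)^{j+1}$ on marker $j$ and zero on the zones.

\emph{The clients.} Choose an integer $A=2^{O(m)}$, at least $4$ and at least twice every $\|\widehat\phi\|_\infty$. Put $\delta=\gamma/(3AT)$ and $J=(H+AT)/\delta$. The four baselines are the positive vectors
\[
x_k^0=A\one+\widehat g_k\quad(k\le3),\qquad
x_4^0=Jx_3^0+\widehat f-J\zeta.
\]
Let $p^*=p^\circ+\frac{H}{64SJ}\zeta$ and $r_k(p)=\langle p-p^*,x_k^0\rangle$. We have $\langle\zeta,x_k^0\rangle=0$ for $k\le3$, and $\langle\zeta,x_4^0\rangle=-4SJ$. Hence
\begin{equation}\label{eq:bills}
r_k=\langle p-p^\circ,x_k^0\rangle\quad(k\le3),\qquad
r_4=\tfrac H{16}+Jr_3+\langle p-p^\circ,\widehat f\rangle+J\Delta,
\end{equation}
where $\Delta=\langle p^\circ-p,\zeta\rangle$. On the price box, $\Delta$ is the sum of $|p_t-p_t^\circ|$ over the markers.

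\emph{Costs and outside offer.} Put $\Gamma_1=\Gamma_2=\Gamma_3=1/J$ and $\Gamma_4=H/2$. Take $c=p^*-\nu$ and $p^0=p^*+\nu$, and write $M_k=\langle\nu,x_k^0\rangle$. We use two calibrations.
\begin{itemize}
\item[(I)] $\nu=\frac1{JA}\one_{t^*}-\frac{H/2-1}{4SJ}\zeta$, where $\one_{t^*}$ is the indicator of one reservoir hour. Then $M_k=\Gamma_k$.
\item[(II)] $\nu=p^*/41$. Then $p^0=1.05c$ and $M_k\ge4.8\|x_k^0\|_1\ge\Gamma_k$.
\end{itemize}
Finally, set
\[
\beta=\frac1{300\max_k\|x_k^0\|_1},\qquad
w_k=\frac1{\beta\Gamma_k^2},\qquad
\alpha=\varepsilon=2^{-CT},
\]
for a sufficiently large absolute constant $C$. The instance is computable in polynomial time, and its numbers have $O(T)$ bits. Formula~\eqref{eq:profit} applies. On the price box, $F$ is within $2^{O(m)}\alpha$ of
\begin{equation}\label{eq:F0}
F_0=\sum_k\frac{(M_k+r_k)(M_k-r_k)_+}{\Gamma_k^2}
=\overline F-\sum_k\frac{\min\{r_k,M_k\}^2}{\Gamma_k^2},
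\qquad \overline F=\sum_k\frac{M_k^2}{\Gamma_k^2}.
\end{equation}
Here and below, the constants in $2^{O(m)}$ do not depend on $C$. Note that $F_0(p^\circ)=\overline F-\frac1{64}$. Call a point $u$, for any order, \emph{good} if $\widetilde F(u)\ge\overline F-\frac78$.

\begin{proposition}\label{prop:embed}
A good point has $2S$ boundaries, one within $3\delta$ of each zone. Round every boundary that is within $4\delta$ of an integer to that integer, and let $a$ be the resulting point of the auxiliary program. Then $a$ is low. If the good point is $\varepsilon$-critical, then $a$ is stationary.
\end{proposition}

\begin{proof}
\emph{Step 1: the boundaries.} Let $p$ and $q$ be the prices and projected levels of the good point. By~\eqref{eq:F0}, $|r_k|\le0.95\,\Gamma_k$ for all $k$. Equation~\eqref{eq:bills} then gives $\Delta\le\delta$. It follows that $q_1\le200+\delta$ and $q_2\ge201-\delta$.

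Since $q_2-q_1\ge\frac12$, the marker time assigned to the wrong period is at most $2\delta$. So each zone, enlarged by $3\delta$ on both sides, meets both periods and contains a boundary. There are at most $2S$ boundaries, so each enlarged zone contains exactly one.

Each of the first $2S-1$ boundaries is within nine hours of its starting position. Conservation of $L_1$ keeps the last boundary at least nine hours from the ends of the reservoir. All blocks have length at least $2-6\delta$, and $1<t_0<T-1$.

\emph{Step 2: $a$ is low.} We have $\|p-p(a)\|_1\le2T\delta$. The period lengths are fixed, so $|\langle p-p^\circ,\one\rangle|\le T\delta$. By~\eqref{eq:linear} and~\eqref{eq:bills},
\[
|g_k(a)|\le1/J+2AT\delta\le\eta,\qquad
f(a)\le\tfrac H{30}+\tfrac H2+2\le H.
\]
Thus $a$ is low, and in particular $f(a)\ge-1$. Using~\eqref{eq:bills} again,
\begin{equation}\label{eq:positive}
r_4\ge\tfrac H{16}-\tfrac H{30}-3\ge\tfrac H{40}.
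\end{equation}

\emph{Step 3: $a$ is stationary.} At $p$ we can write
\[
-\nabla F_0=\sum_k\frac{2r_k}{\Gamma_k^2}x_k^0
=\theta_0\Big(\widehat f-J\zeta+\sum_{k\le3}\theta_k\widehat g_k\Big)+\theta'\one
\]
for some reals $\theta_k,\theta'$, where $\theta_0=2r_4/\Gamma_4^2\ge1/(5H)$ by~\eqref{eq:positive}. All clients participate throughout the $\varepsilon$-ball around $u$, since $M_k-r_k\ge0.05\,\Gamma_k$ at $p$. On that ball $F$ is the polynomial given by~\eqref{eq:profit}, and $\nabla F$ differs from $\nabla F_0(p)$ by at most $2^{O(m)}(\alpha+\varepsilon)$.

By Step 1, the projections of $\hat t_0$ and $\hat l$ act on the ball as projections onto the affine hulls of their sets. For each $j<2S$ there is therefore a direction $\xi_j$, of norm at most $5$, that moves boundary $j$ to the right at unit speed, compensates with the reservoir boundary, and fixes everything else. The compensation cancels the term $\theta'\one$.

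Up to an error $2^{O(m)}(\alpha+\varepsilon)$, the derivative of $-\widetilde F$ along $\xi_j$ is almost everywhere on the ball equal to $\theta_0(q_2-q_1)$ times one of the following:
\begin{itemize}
\item the corresponding slope of $f+\sum_k\theta_kg_k$, if the boundary is in zone $j$;
\item $-J$, if it is in the marker on the left;
\item $+J$, if it is in the marker on the right.
\end{itemize}
Within the ball each boundary moves by less than $\delta$, so it visits only hours whose closure contains its rounded position.

By $\varepsilon$-criticality, a limit of convex combinations of these derivatives has absolute value at most $5\varepsilon$. For large $C$, the slope interval of each variable at $a$ therefore meets $[-\gamma,\gamma]$. At an end of the range this remains true when $\mp J$ is replaced by $\mp\infty$, because $J>\gamma$. Lemma~\ref{lem:tol} concludes the proof.
\end{proof}

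\subsection{Lower bounds}

\begin{theorem}\label{thm:pls}
There is a constant $C$ for which the following holds, with $\varepsilon=2^{-CT}$. Consider instances with $N=2$, $K=4$, $S_1=S_2=\Theta(T)$ and numbers of $O(T)$ bits. Each is supplied with a tariff that has integer boundaries and earns at least $0.99\,\Fpw$. Both of these tasks are PLS-hard.
\begin{enumerate}
\item Find an $\varepsilon$-critical point that earns at least $0.8\,\Ftou$.
\item On instances with $p^0=1.05c$ and $F$ concave on the price box, find an $\varepsilon$-critical point that earns at least as much as the supplied tariff.
\end{enumerate}
Both remain PLS-hard if the output only has to give the boundaries of such a point to within one hour.
\end{theorem}

\begin{proof}
Supply $p^\circ$. Since $\overline F\ge4$, equation~\eqref{eq:F0} gives $F(p^\circ)\ge0.99\,\Fpw$. Both tasks have a solution, namely a global maximizer of $\widetilde F$ over all orders.

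For the first task, use calibration (I). Then $\overline F=4$ and $0.8\,\Ftou\ge0.8\cdot3.98>4-\frac78$, so every solution is good.

For the second task, use calibration (II). Every point that earns as much as $p^\circ$ is good. To check concavity, fix a direction $\xi\in\R^T$, and put $X=\langle x_k^\star(p),\xi\rangle$ and $Y=\alpha\langle p-c,\xi^\perp\rangle$. The second derivative of $G_kU_k$ along $\xi$ is
\[
\alpha(G_k-2U_k)\|\xi^\perp\|^2-2X^2+2XY
\le\alpha\|\xi^\perp\|^2\big(G_k-2U_k+\tfrac\alpha2\|p-c\|^2\big).
\]
On the box, $|r_k|\le1.1\|x_k^0\|_1$ and $M_k\ge4.8\|x_k^0\|_1$. So $U_k>0$, and the last parenthesis, which is within $2^{O(m)}\alpha$ of $3r_k-M_k$, is negative. Thus $F$ is concave.

In both cases, Propositions~\ref{prop:embed} and~\ref{prop:core} show that one bank of any solution shows a record whose label is a fixed point. The values $0,1,2$ of a coordinate lie four hours apart in its zone. The boundary is within $\frac14+4\delta$ of one of them, so an additional error of one hour does not prevent decoding. We decode both banks and return a label $b$ with $\suc b=b$.
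\end{proof}

\begin{theorem}\label{thm:steps}
For each task of Theorem~\ref{thm:pls} and each $n$, there is an instance with $T=O(n)$ and the following property. Let $u_0,\dots,u_\tau$ start at the supplied tariff and end at an $\varepsilon$-critical point. Suppose that every term earns the profit required by the task, and that consecutive sets of boundaries are at Hausdorff distance at most half an hour. Then $\tau\ge2^n-1$.
\end{theorem}

\begin{proof}
Read $b$ as an integer, and take $\suc b=\min\{b+1,2^n-1\}$ and $v(b)=2^n-1-b$. These have circuits of size $O(n)$.

Every term is good, and so gives a low point. At each term choose a bank with $E_i\le H+1$. By Lemma~\ref{lem:low}, it shows a record within $\rho/4$. We can choose the label $0$ at the first term. By Propositions~\ref{prop:embed} and~\ref{prop:core}, we can choose $2^n-1$ at the last.

Next to a record value, or a zero slack, a change of $\rho$ in a variable corresponds to one hour. The boundaries of the chosen bank are thus within a quarter of an hour of their nominal positions. The zones are two hours apart, so in one step each rounded boundary moves by at most $\frac12+8\delta<\frac34$. At the next term, this bank still shows the same record within $\rho$.

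If the same bank is chosen there, the label is unchanged. Otherwise, Lemma~\ref{lem:low}(2) shows that one label is the successor of the other. The label therefore changes by at most one per step.
\end{proof}

\begin{remark}
Criticality was used only along the directions $\pm\xi_j$, which are feasible for the constrained problem. Both theorems therefore also apply to its Clarke--KKT points. Projecting the iterates, instead of differentiating through the projection, does not escape them.
\end{remark}

\begin{remark}\label{rem:upper}
Davis et al.\ \cite[Theorem~2.6]{DDLPY} give a randomized monotone method with steps of length $\varepsilon$. For a function with Lipschitz constant $\mathrm{Lip}$ and initial optimality gap $\mathrm{Gap}$, it finds an $\varepsilon$-critical point with high probability in $O(\mathrm{Gap}\cdot\mathrm{Lip}^2\varepsilon^{-4})$ evaluations, up to logarithmic factors. Started from the supplied tariff, it solves both tasks. By Theorem~\ref{thm:pls}, this polynomial dependence on $\mathrm{Gap}$, $\mathrm{Lip}$ and $1/\varepsilon$ cannot be replaced by a running time polynomial in the input size and $\log(1/\varepsilon)$, unless all of PLS is solvable in randomized polynomial time. All three quantities are $2^{O(T)}$ in our instances. Hence Theorem~\ref{thm:steps} shows unconditionally that monotone methods with short steps need a positive power of their product.
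\end{remark}

\section{Concluding observations and perspectives}
\label{sec:concl}

We have examined whether the criticality guarantee of~\cite{source} can be supplemented by a guarantee on profit. The ascent can lose price levels permanently in its first step, so a tariff with coinciding levels is not in itself evidence that a period is superfluous. For general algorithms, reaching a profitable critical tariff is PLS-hard with two periods and four clients. In the concave instances, both pointwise pricing and the choice of levels for a fixed schedule are concave programs, so the difficulty comes from moving the boundaries.

The results have three limitations. Section~\ref{sec:pool} concerns the ascent itself, before the final rounding and re-optimization of the direct method, and we do not show that the bound $91/180$ is attained. The instances of Section~\ref{sec:hard} need a growing number of blocks and data of exponential precision, so they do not predict running times for $24$ hours and two blocks per period. Theorem~\ref{thm:steps} does not cover runs that take long steps or temporarily fall below the required profit.

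Two questions remain open. One is the smallest number of clients for which Theorem~\ref{thm:pls} holds. The other is whether the exponential bound survives small random perturbations of the load profiles.

\end{document}
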